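# Lower Bounds for Tuning Penalized Empirical Likelihood with Many Moment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information criteria for penalized empirical likelihood aim to select the regularization parameter with the smallest Kullback–Leibler information criterion (KLIC). We ask how well any rule can do this with $r$ moment restrictions and $n$ observations. Consider a linear instrumental variables model with one parameter, bounded data and $r$ dummy instruments, where $r$ is large and $n\ge 4r\log r$. When the best candidate has KLIC at most $k/n$, with $k\le r/\log r$, every rule has worst-case KLIC at least of order
$$\frac1n\sqrt{\frac{r\bar k}{1+\log(\bar k/\sqrt r)}},\qquad \bar k=\max(k,\sqrt r).$$
Hence no bias correction gives a uniformly efficient criterion, however slowly $r$ grows. We also give upper bounds for a fixed number of candidates compared on an independent sample, assuming a known bounded range of the moment function and bounded likelihood ratios. They match the lower bound for dummy instruments when $k$ is given. For general moment functions they match it when $k=O(\sqrt r)$, where the rate is $r^{3/4}/n$, and are otherwise within a factor $\sqrt{\log r}$.

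*Keywords:* Information criterion, Many instruments, Minimax lower bound.

## 1. Introduction

A penalized estimator is a family of estimators, and the user must choose one member. In regression, Akaike-type corrections and validation can make this choice nearly as well as an oracle. It is natural to hope for the same in models defined by moment restrictions.

Hong, Preston, and Shum (2003) built AIC- and BIC-type criteria on the empirical likelihood (EL) statistic. Leng and Tang (2012) and Shi (2016) adapted such criteria to penalized EL (PEL) and penalized GMM. Ando and Sueishi (2019) proposed judging a regularization parameter by the KLIC between the fitted model and the data generating process (DGP). They derived the empirical likelihood information criterion (ELIC) as a bias-corrected estimate of the risk.

That derivation keeps the DGP and the number of restrictions $r$ fixed. Ando and Sueishi remark that the criterion survives slow growth of $r$ if the leading bias term is unchanged. They leave open a small-sample correction in the manner of Hurvich and Tsai (1989).

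This paper establishes a limit on what any such correction can achieve uniformly over DGPs. We construct linear instrumental variables (IV) designs in which the PEL path contains a good estimate that no rule can reliably find. Under correct specification, the path can contain the true parameter while the selected estimate has KLIC of order $r^{3/4}/n$. Under mild misspecification, the unavoidable loss is roughly the geometric mean of the oracle loss and $r/n$. We then construct criteria that attain these rates, in the sense stated in the abstract. The hard DGPs depend on $n$, identify the parameter weakly, and have moments whose variances come from rare observations.

The closest results come from distribution testing. Diakonikolas and Kane (2016) found the exponent $3/4$ for testing equality of two discrete distributions in Hellinger distance, and Daskalakis, Kamath, and Wright (2018) removed the logarithms from the upper bound. Estimating that distance needs nearly as many observations as cells (Han, Jiao, and Weissman 2020). Square-root trade-offs between tolerance and separation are known, up to logarithms, for total variation (Canonne, Jain, Kamath, and Li 2022) and for the Gaussian $\ell_1$ norm (Kania, Manole, Wasserman, and Balakrishnan 2025). Canonne et al. ask for analogues in Hellinger and Kullback–Leibler distances. In IV models with a balanced design, the threshold for consistent testing is of order $\sqrt r$ (Mikusheva and Sun 2022).

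We add three things to this work. We obtain the trade-off for the KLIC with its exact logarithm for dummy instruments. We realize the lower bound on the actual PEL path. Finally, we show that $r^{3/4}/n$ is attainable for general bounded moment functions, with no cell structure and no condition on leverages or eigenvalues.

## 2. PEL Estimator and KLIC Loss

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be i.i.d. from an unknown distribution $\mu$ on a known space $\mathcal Y$, and let $m:\mathcal Y\times\Theta\to\mathbb R^r$ be known. The PEL estimator $\hat\theta_\kappa$ minimizes $\ell(\theta)/n+\sum_jp_\kappa(\theta_j)$, where $p_\kappa(0)=0$, $p_0\equiv0$, and
$$\ell(\theta)=\sup_\lambda\sum_{i=1}^n\log\{1-\lambda'm(\boldsymbol y_i,\theta)\}.$$
The supremum is over all $\lambda$ for which the logarithms are defined. The candidate values of $\kappa$ form a set $\mathcal K$.

Let $\mathcal P_\theta$ be the set of distributions on $\mathcal Y$ under which $m(\cdot,\theta)$ has mean zero. Our loss is
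$$K(\theta)=\inf_{P\in\mathcal P_\theta}\mathrm{KL}(\mu\,\|\,P).$$
We use the following conditions.

**(C.1)** For each $\theta$, the set $m(\mathcal Y,\theta)$ is bounded and spans $\mathbb R^r$.

**(C.2)** There is $B\ge2$ such that, for each $\theta$, some $\lambda=\lambda(\theta)$ satisfies
$$E\left[\frac{m(\boldsymbol y,\theta)}{1-\lambda'm(\boldsymbol y,\theta)}\right]=0,\qquad B^{-1}\le1-\lambda'm(\boldsymbol y,\theta)\le B\ \text{ for all }\boldsymbol y\in\mathcal Y.$$

Condition (C.2) makes the KLIC projection exist and have a bounded likelihood ratio to $\mu$. Conditions of this type are customary for misspecified EL (Chen, Hong, and Shum 2007).

Under (C.2), $K(\theta)=E\log\{1-\lambda(\theta)'m(\boldsymbol y,\theta)\}$. Ando and Sueishi (2019) insert the estimated multiplier in this expression. The resulting quantity can be negative or undefined, so we keep the population multiplier and study the exact KLIC $K(\hat\theta_\kappa)$.

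We call a model *grouped* if each observation has a label $g\in\{1,\dots,r\}$ and $m(\boldsymbol y,\theta)$ is a multiple of the unit vector $e_g$. Dummy instruments give grouped models.

For $r\ge2$ and $0\le k\le r/\log r$, define
$$\bar k=\max(k,\sqrt r),\qquad t_k=1+\log(\bar k/\sqrt r),\qquad \Phi(k)=\sqrt{r\bar k/t_k}.$$
In particular, $\Phi(k)=r^{3/4}$ for $k\le\sqrt r$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend at most on $B$.

## 3. Lower Bound

Consider the grouped linear IV model
$$\boldsymbol y=(g,y,x),\quad |y|\le1,\quad |y-x|\le1,\qquad m(\boldsymbol y,\theta)=(y-\theta x)e_g,\quad\Theta=[0,1].\tag{3.1}$$
It satisfies (C.1). We require $\mathcal K$ to contain a zero penalty and a moderately large one.

**(C.3)** $\mathcal K$ contains $0$ and a value $\bar\kappa$ with $p_{\bar\kappa}(\theta)\ge3r\theta/n$ on $[0,1]$.

For penalties that are concave on $[0,1]$, such as $L_1$ and SCAD, it suffices that $p_{\bar\kappa}(1)\ge3r/n$.

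**Theorem 3.1.** *There are absolute constants $c_1\in(0,1)$ and $r_0$ with the following property. Let $r\ge r_0$, $n\ge4r\log r$ and $0\le k\le r/\log r$, and assume (C.3). For every estimator $\tilde\theta$ in model (3.1), possibly randomized, there is a $\mu$ that satisfies (C.2) with $B=2$ and has $n\min\{K(0),K(1)\}\le k$, under which*
$$\hat\theta_0=1,\qquad\hat\theta_{\bar\kappa}=0,\qquad nK(\tilde\theta)\ge c_1\Phi(k)$$
*hold simultaneously with probability at least $1/3$.*

The proof is in Appendix B. On this event, the best point of the PEL path has KLIC at most $k/n$. For $k=0$, the model is correctly specified and the path contains the true value. The theorem applies to $\tilde\theta=\hat\theta_{\hat\kappa}$ for every selection rule, including the ELIC and cross-validation. It places no upper limit on $n$, so $r$ may grow arbitrarily slowly.

**Corollary 3.2.** *Consider model (3.1) with $r\ge r_0$, $n\ge4r\log r$ and (C.3). Let $\mu$ range over the DGPs satisfying (C.2) with $B=2$.*

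*(a) Let $A\ge1$. Suppose that a rule satisfies $nK(\hat\theta_{\hat\kappa})\le An\inf_\kappa K(\hat\theta_\kappa)+R$ with probability greater than $2/3$ for every $\mu$. Then $R\ge c_1^2r/(4A\log r)$.*

*(b) For every real-valued criterion $\mathrm{IC}$, there is a $\mu$ under which, with probability at least $1/3$,*
$$\big|\mathrm{IC}(0)-\mathrm{IC}(\bar\kappa)-2n\{K(\hat\theta_0)-K(\hat\theta_{\bar\kappa})\}\big|\ge \frac{c_1^2r}{2\log r}.$$

*Proof.* Take $k=c_1^2r/(4A^2\log r)$. Since $t_k\le\log r$, we have $c_1\Phi(k)\ge2Ak$, which gives (a). For (b), set $A=1$ and choose whichever of $0$ and $\bar\kappa$ has the smaller IC. On the event in Theorem 3.1, the chosen value has $nK\ge2k$ and the other has $nK\le k$. ∎

The entire bias correction in the AIC of Ando and Sueishi (2019) is of order $r$. By (b), any refinement leaves a worst-case error within a logarithm of that order. This does not contradict their expansion, which concerns a fixed DGP with fixed $r$.

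Up to a constant, their AIC is $2\ell(\hat\theta_\kappa)+2q_\kappa$, where $q_\kappa$ counts the nonzero coefficients. It does not attain the rate $r^{3/4}$.

**Proposition 3.3.** *In model (3.1), assume (C.3) and let $r\to\infty$ with $n\ge4r\log r$. There are DGPs satisfying (C.2) with $B=2$ under which, with probability tending to one, $K(\hat\theta_{\bar\kappa})=0$ and the AIC selects an estimate with $nK\ge cr$.*

## 4. Split-Sample Criteria

Let $\theta_1,\dots,\theta_M$ be fixed candidates, or PEL estimates computed from an independent training sample. Put $K_*=\min_lK(\theta_l)$. For $\delta\in(0,1)$, let $b=\lceil4\log(M/\delta)\rceil$ and take $b$ disjoint blocks of size $\lfloor n/b\rfloor$ from the $n$ validation observations. We compute a statistic $T(\theta)$ on each block and select the candidate $\check\theta$ with the smallest median. There are two versions of $T$.

*General models.* Kiefer and Wolfowitz (1960) proved that a compact spanning set in $\mathbb R^r$ carries a probability measure $\rho$ such that $v'(\int ww'\,d\rho(w))^{-1}v\le r$ for all $v$ in the set. Apply this to the closure of $m(\mathcal Y,\theta)$, and put $W=r\int ww'\,d\rho(w)$. Under (C.1) and (C.2),
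$$m'W^{-1}m\le1\ \text{ on }\mathcal Y,\qquad\lambda(\theta)'W\lambda(\theta)\le B^2r.\tag{4.1}$$
Take three disjoint parts of the block, each of size $N=\lfloor n/(3b)\rfloor$. Let $S_1$ and $S_2$ be the sums of $m$ over the first two parts, and let $\hat V$ be the sum of $mm'$ over the third. Define
$$T(\theta)=S_1'(W+\hat V)^{-1}S_2.\tag{4.2}$$
Sample splitting and ridge weighting are familiar in IV problems (Angrist and Krueger 1995; Dovì, Kock, and Mavroeidis 2024). Here the choice of $W$ is what removes the need for design conditions.

*Grouped models.* Rescale the coordinates so that $\sup_{\mathcal Y}|m_j|=1$, which changes neither $K$ nor (C.2). Let the three parts have independent Poisson sizes with mean $N=\lfloor n/b\rfloor/100$. Set $T=0$ if they do not fit in the block. Retain each observation of the third part with probability $\|m\|^2$, and let $N_j$ be the number retained in group $j$. With $L_i$ the Laguerre polynomials and $t\ge1$, define
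$$T(\theta)=\sum_{j=1}^rw_t(N_j)S_{1j}S_{2j},\qquad w_t(i)=\frac{1-2^{-i-1}L_{i+1}(2t)}{i+1}.\tag{4.3}$$
The weight $1/(i+1)$ is that of Diakonikolas and Kane (2016). The Laguerre term raises the expected weight of rarely observed groups. It is related to the smoothed extrapolation of Orlitsky, Suresh, and Wu (2016).

**Theorem 4.1.** *Assume (C.1), (C.2), $r\ge2$ and $n\ge3b$. Conditionally on the candidates, each of the following holds with probability at least $1-\delta$.*

*(a) The rule based on (4.2) satisfies*
$$nK(\check\theta)\le C\big\{nK_*+\sqrt{br\,nK_*}+b\,r^{3/4}\big\}.$$

*(b) If the model is grouped and $nK_*\le k\le r/\log r$, the rule based on (4.3) with $t=t_k$ satisfies $nK(\check\theta)\le Cb\,\Phi(k)$.*

The proof is in Appendix C. Applied to the candidates $0$ and $1$, part (b) shows that Theorem 3.1 is sharp up to a constant for every $k$ in its range. Part (a) needs no knowledge of $k$. For fixed $M$ and $\delta$, it shows that $r^{3/4}/n$ is the exact worst-case order over all models satisfying (C.1) and (C.2) when $nK_*=O(\sqrt r)$.

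Two questions remain. For general models with $k\gg\sqrt r$, our bounds differ by the factor $\sqrt{t_k}=O(\sqrt{\log r})$. We also do not claim that the dependence on $M$ is optimal.

## Appendix

### A. A Preliminary Lemma

Fix $\theta$ and write $\xi=\lambda(\theta)'m$, $\bar m=Em$ and $\Omega=Emm'$.

**Lemma A.1.** *Under (C.2),*
$$K=E\log(1-\xi)\asymp E\xi^2\asymp|\lambda'\bar m|,\qquad (d'\bar m)^2\le CK\,d'\Omega d\ \text{ for all }d\in\mathbb R^r.$$
*In a grouped model, $|\bar m_j|\asymp|\lambda_j|\Omega_{jj}$ and $K\asymp\sum_j\lambda_j^2\Omega_{jj}\asymp\sum_j\bar m_j^2/\Omega_{jj}$, with $0/0=0$.*

*Proof.* For $P\in\mathcal P_\theta$, Jensen's inequality gives $E\log(1-\xi)-\mathrm{KL}(\mu\|P)\le\log E_P(1-\xi)=0$. Equality holds for $dP=d\mu/(1-\xi)$, which belongs to $\mathcal P_\theta$ by (C.2).

Since $E[\xi/(1-\xi)]=0$, we have $K=Ef(\xi)$, where $f(x)=\log(1-x)+x/(1-x)$. As $f(0)=0$ and $df/dx=x/(1-x)^2$, it follows that $K\asymp E\xi^2$.

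Next, $\bar m=-E[m\xi/(1-\xi)]$. Multiplying by $\lambda'$ gives $|\lambda'\bar m|\asymp E\xi^2$. Multiplying by $d'$ and using Cauchy–Schwarz gives the stated inequality. In a grouped model, $\Omega$ is diagonal and $\bar m_j=-\lambda_jE[m_j^2/(1-\xi)]$, which gives the remaining claims. ∎

### B. Proofs of Theorem 3.1 and Proposition 3.3

We construct a family of DGPs, locate the PEL path, and then give two priors on the family that the data cannot distinguish. The last part follows the moment-matching method of Wu and Yang (2016).

**Step 1: The DGPs.** Describe $(y,x)$ by $(u_0,u_1)=(y,y-x)$. The residual is then $u_\theta=(1-\theta)u_0+\theta u_1\in[-1,1]$.

Let $U$ be uniform on the four *large* points $\pm(1,\frac12)$ and $\pm(\frac12,1)$. Define odd functions on these points by
$$h_0(1,\tfrac12)=h_1(\tfrac12,1)=\tfrac13,\qquad h_0(\tfrac12,1)=h_1(1,\tfrac12)=-\tfrac16 .$$
Then
$$\int u_\theta h_0\,dU=\frac{1-\theta}8,\qquad\int u_\theta h_1\,dU=\frac\theta8,\qquad\frac9{16}\le\int u_\theta^2\,dU\le1.$$

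Let $s=\lfloor r/20\rfloor$ and $\epsilon=1/(4n)$. Define a finite measure $\zeta$ as the sum of three components.

- Each group has mass $n/r$ at each of the two *small* points $\pm(\epsilon,\epsilon)$.
- Each group $j>s$ has mass $1/2$ at each of $\pm(1,\frac12)$.
- Each group $j\le s$ carries the measure $v_j(1+\sigma_jH_j)U$, where $v_j>0$, $\sigma_j=\pm1$ and $H_j\in\{0,h_0,h_1\}$.

Put $\mu=\zeta/|\zeta|$, where $|\zeta|$ is the total mass. Call $\zeta$ *admissible* if $\sum_jv_j\le2s$ and $v_j\ge1/r$ whenever $H_j\ne0$. In that case $2n\le|\zeta|\le2n+2r$.

We check (C.2). If $j>s$ or $H_j=0$, take $\lambda_j=0$. Otherwise, let $\zeta_j$ be the restriction of $\zeta$ to group $j$. The equation for $\lambda_j$ is
$$\int u_\theta\,d\zeta_j+\lambda_j\int\frac{u_\theta^2}{1-\lambda_ju_\theta}\,d\zeta_j=0.$$
The first term has absolute value at most $v_j/8$. At $\lambda_j=\pm\frac12$, the second has the sign of $\lambda_j$ and absolute value at least $3v_j/16$. So there is a root in $(-\frac12,\frac12)$, and (C.2) holds with $B=2$.

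For admissible $\zeta$ and $H_j\neq0$, we have $\int u_\theta^2\,d\zeta_j\asymp v_j$. Lemma A.1 therefore gives
$$nK(\theta)\asymp(1-\theta)^2Z_0+\theta^2Z_1,\qquad Z_\iota=\sum_{j\le s}v_j1\{H_j=h_\iota\}.\tag{B.1}$$

**Step 2: The PEL path.** Let a dot denote differentiation in $\theta$. We claim that, uniformly over admissible $\zeta$ and $n\ge4r\log r$, with probability tending to one as $r\to\infty$,
$$-3r<\dot\ell(\theta)\le-r/100\quad\text{for all }\theta\in[0,1].\tag{B.2}$$
By (C.3), this implies $\hat\theta_0=1$ and $\hat\theta_{\bar\kappa}=0$.

Let group $j$ have $n_j$ observations, of which $F_j$ are large. The following events have probability tending to one.

1. Every group contains both small points. The failure probability is at most $2re^{-n/(3r)}\le2r^{-1/3}$.
2. We have $\sum_{j\le s}F_j\le0.06r$ and $\sum_jF_j\le r$. These sums are binomial, with means at most $0.05r$ and $0.53r$.
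3. At least $0.28r$ groups $j>s$ have $F_j=1$. The expected number is $(r-s)(\frac12e^{-1/2}+o(1))\ge(0.288+o(1))r$. Resampling one observation changes this number by at most two, and does so with probability at most $r/n$. The Efron–Stein inequality therefore bounds the variance by $2r$.

On the first event, $\ell=\sum_j\ell_j$, and each group has a unique finite multiplier $\hat\lambda_j$ that is smooth in $\theta$. Within group $j$, write $u_i$ for the residuals and $q_i=1/(1-\hat\lambda_ju_i)>0$. The first-order condition and the envelope theorem give
$$\sum_iu_iq_i=0,\qquad\sum_iq_i=n_j,\qquad\dot\ell_j=\sum_{i\text{ large}}(1-q_i)\frac{\dot u_i}{u_i}.$$
Large residuals satisfy $|u_i|\ge\frac12$ and $|\dot u_i/u_i|\le1$.

Suppose first that the large residuals have both signs. Then $|\hat\lambda_j|<2$, so $|1-q_i|\le4\epsilon$ at small points. Hence $|\sum_{\text{large}}(1-q_i)|\le n_j/n$. Since $1-q_i<1$, we also get $\sum_{\text{large}}|1-q_i|\le2F_j+n_j/n$.

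If instead the large residuals have one sign, the first-order condition gives $\frac12\sum_{\text{large}}q_i\le\epsilon n_j$. Hence $\sum_{\text{large}}q_i\le n_j/(2n)$.

In both cases, $|\dot\ell_j|\le2F_j+n_j/n$. For $j>s$, every large point has $\dot u_i/u_i=-1/(2-\theta)$, so the two cases also give
$$\dot\ell_j\le-\tfrac12\,1\{F_j=1\}+n_j/n.$$
Summing over groups yields $-2r-1\le\dot\ell\le-0.14r+0.12r+1$. This proves (B.2).

Proposition 3.3 now follows by taking $(v_j,H_j)=(1,h_1)$ for all $j\le s$. By (B.1), $K(0)=0$ and $nK(1)\asymp r$. By (B.2), the AIC selects the estimate $1$ when $r$ is large.

**Step 3: Two priors.** Let $c_0\le1/12$ be a small absolute constant, and put
$$D=\lceil\log_2(\bar k/\sqrt r)\rceil,\qquad\nu=c_0\sqrt{\frac{\bar k}{r(D+1)}}.$$
For large $r$,
$$\nu\ge1/r,\qquad\nu(D+1)\le c_0,\qquad r\nu^44^{-D}\le c_0^4,\qquad r\nu\ge c_0\Phi(k)/\sqrt2.\tag{B.3}$$

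Take the nodes $x_i=i^2/(8D)$ for $1\le i\le D$. There are none if $D=0$, and all exceed $\nu$. The Lagrange weights $\beta_i=\prod_{l\ne i}(\nu-x_l)/(x_i-x_l)$ satisfy
$$|\beta_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2.$$
Define the signed measure
$$\alpha=\frac14\Big\{\delta_\nu-\sum_{i=1}^D\beta_i\frac{\nu^2}{x_i^2}\,\delta_{x_i}\Big\}.$$
Let $\alpha^\pm$ be its positive and negative parts and $\|\alpha\|$ the sum of their masses. Using $\sum i^{-4}<1.09$ and $\sum i^{-2}<1.65$, we obtain
$$\alpha^+(\{\nu\})=\tfrac14,\qquad\|\alpha\|\le\tfrac12,\qquad\int_{v\ne\nu}v\,d(\alpha^++\alpha^-)\le7\nu^2D.\tag{B.4}$$

For $\iota\in\{0,1\}$, the prior $\Pi_\iota$ draws the groups $j\le s$ independently. The sign $\sigma_j$ is uniform and independent of $(v_j,H_j)$, which has law
$$\alpha^-\otimes\delta_{h_\iota}+\alpha^+\otimes\delta_{h_{1-\iota}}+(1-\|\alpha\|)\,\mathrm{Exp}(1)\otimes\delta_0 .$$
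Here $Ev_j\le1$ and $Ev_j^2\le3$. By Chebyshev's inequality, with probability $1-o(1)$ the measure $\zeta$ is admissible and $Z_{1-\iota}\ge s\nu/5$.

If $D=0$, then $Z_\iota=0$. If $D\ge1$, then $\bar k=k$ and (B.4) gives $EZ_\iota\le c_0^2k$. By Markov's inequality, (B.1) and (B.3), with $\Pi_\iota$-probability at least $1-Cc_0^2-o(1)$ the measure $\zeta$ is admissible and
$$nK(\iota)\le k,\qquad nK(\theta)\ge cc_0\Phi(k)\ \text{ whenever }|\theta-\iota|\ge\tfrac12.\tag{B.5}$$

**Step 4: Indistinguishability.** First suppose that we observe a Poisson process with intensity $\zeta$. Under either prior, the groups are independent. Only the large points in groups $j\le s$ carry information about $\iota$.

In one such group, list the $F$ large points in random order as $\omega_1,\dots,\omega_F$. Put
$$\pi_F(v)=\frac{e^{-v}v^F}{F!},\qquad G_\iota=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^F\{1+\sigma h_\iota(\omega_i)\}.$$
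With respect to counting measure for $F$ and $U^{\otimes F}$ for the points, the density under $\Pi_\iota$ is
$$f_\iota=G_\iota\int\pi_F\,d\alpha^-+G_{1-\iota}\int\pi_F\,d\alpha^++(1-\|\alpha\|)2^{-F-1}.$$
Thus $f_1\ge2^{-F-2}$ and $f_0-f_1=\Delta_F(G_1-G_0)$, where $\Delta_F=\int\pi_F\,d\alpha$. We have $G_0=G_1$ for $F\le1$, and $|G_1-G_0|\le(4/3)^F$ always. Therefore
$$\chi^2(f_0\|f_1)\le4\sum_{F\ge2}4^F\Delta_F^2\le4\Big(\sum_{F\ge2}2^F|\Delta_F|\Big)^2.\tag{B.6}$$

For $F\ge2$,
$$\Delta_F=\frac{\nu^2}{4F(F-1)}\Big\{\pi_{F-2}(\nu)-\sum_i\beta_i\pi_{F-2}(x_i)\Big\}.$$
The term in braces is a Lagrange interpolation error. The points $\nu$ and $x_i$ lie in $I=[0,(D+1)/8]$, and $\prod_i(x_i-\nu)/D!\le8^{-D}$. So this error is at most $8^{-D}\sup_I|\pi_{F-2}^{(D)}|$ in absolute value, also when $D=0$.

From $d\pi_i/dv=\pi_{i-1}-\pi_i$ and $\pi_i(v)\le v^i/i!$, we get
$$\sum_{i\ge0}2^i\sup_I|\pi_i^{(D)}|\le3^De^{(D+1)/4}.$$
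Consequently,
$$\sum_{F\ge2}2^F|\Delta_F|\le\tfrac12\nu^2(3/8)^De^{(D+1)/4}\le\nu^22^{-D}.$$
By (B.3) and (B.6), the Kullback–Leibler divergence between the two laws of the whole process is at most $4s\nu^44^{-D}\le c_0^4$. By Pinsker's inequality, their total variation distance is at most $c_0^2$.

Given $\zeta$ and the total count, the points of the process in random order are i.i.d. from $\mu$. Since $|\zeta|\ge2n$, there are at least $n$ points with probability $1-o(1)$. Keeping the first $n$ shows that the two mixture laws of an i.i.d. sample of size $n$ are within $c_0^2+o(1)$ in total variation.

**Step 5: Conclusion.** Apply Step 4 to the test $1\{\tilde\theta\ge\frac12\}$. For some $\iota$, the event $|\tilde\theta-\iota|\ge\frac12$ has probability at least $\frac12-c_0^2-o(1)$ under $\Pi_\iota$.

Intersect this event with admissibility, (B.2) and (B.5). Choose $c_0$ small and then $r_0$ large, so that the intersection has probability greater than $1/3$. Some admissible $\zeta$ satisfying (B.5) then gives it conditional probability at least $1/3$. The corresponding $\mu$ has all the required properties. ∎

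### C. Proof of Theorem 4.1

Fix a candidate and a block, and put $z=NK(\theta)$ and $a=N\bar m$. We first show that, with probability at least $0.9$,
$$\frac{cz^2}{r/t+z}-Ce^t\sqrt{r+z}\le T\le Cz+Ce^t\sqrt{r+z},\tag{C.4}$$
where $t=1$ for the statistic (4.2).

**The statistic (4.2).** Put $V=N\Omega$ and $Q=(W+\hat V)^{-1}$. We need two matrix inequalities:
$$EQ\preceq(W+V/2)^{-1},\qquad E[QVQ]\preceq4(W+V/2)^{-1}.\tag{C.5}$$

For a fixed $H\succeq W$, (4.1) and the Sherman–Morrison formula give
$$E(H+mm')^{-1}\preceq H^{-1}-\tfrac12H^{-1}\Omega H^{-1}\preceq(H+\Omega/2)^{-1}.$$
Applying this conditionally to one observation at a time proves the first inequality.

For the second, we use an exchangeability argument as in Mourtada and Rosasco (2022). Let $m_0$ be an independent copy of $m$, and let $Q_+=(W+\hat V+m_0m_0')^{-1}$. Then $Qm_0=(1+m_0'Qm_0)Q_+m_0$, and the scalar factor is at most two. Hence
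$$E[QVQ]\preceq4N\,E[Q_+m_0m_0'Q_+]=\frac{4N}{N+1}E[Q_+(\hat V+m_0m_0')Q_+]\preceq4EQ_+\preceq4EQ.$$

By Lemma A.1,
$$a'(W+V/2)^{-1}a=\sup_{d\ne0}\frac{(d'a)^2}{d'(W+V/2)d}\le Cz.$$
Given $Q$, the statistic has mean $a'Qa$ and variance at most $2a'QVQa+\mathrm{tr}(QVQV)$. Thus (C.5) yields
$$E[a'Qa]\le Cz,\qquad E(T-a'Qa)^2\le C(r+z).$$

If $z>0$, Cauchy–Schwarz gives $a'Qa\ge(\lambda'a)^2/\lambda'(W+\hat V)\lambda$. By Lemma A.1 and (4.1), the numerator is at least $cz^2$ and the denominator has mean at most $C(r+z)$. If $z=0$, we only need $a'Qa\ge0$. Three applications of Markov's inequality now prove (C.4).

**The statistic (4.3).** The three parts fail to fit in the block with probability at most $0.03$, by Markov's inequality. We may therefore analyze unrestricted Poisson samples and add this probability at the end.

Put $v_j=N\Omega_{jj}$ and $z_j=\lambda_j^2v_j$. Groups with $v_j=0$ contribute nothing and are omitted. All the variables $S_{1j}$, $S_{2j}$ and $N_j$ are independent. The first two have mean $a_j$ and variance $v_j$, and $N_j$ is Poisson with mean $v_j$. Since $|\lambda_j|\le B$, Lemma A.1 gives
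$$\sum_jz_j\asymp z,\qquad a_j^2\asymp z_jv_j,\qquad z_j\le B^2v_j.\tag{C.6}$$

We use two classical facts (Szegő 1975, Sections 5.1 and 7.21). For $x,v\ge0$, with $J_0$ the Bessel function,
$$\sum_{i\ge0}L_i(x)\frac{v^i}{i!}=e^vJ_0(2\sqrt{xv}),\qquad|L_i(x)|\le e^{x/2}.$$
The first gives
$$v_jEw_t(N_j)=\gamma(v_j),\qquad\gamma(v)=1-e^{-v/2}J_0(2\sqrt{tv}).$$
Now $J_0(x)=1-x^2/4+O(x^4)$ near zero, $|J_0(x)|<1$ for $x>0$, and $J_0(x)\to0$ at infinity. Hence $c\min(tv,1)\le\gamma(v)\le2$. By (C.6), $ET\asymp\sum_j\gamma(v_j)z_j$. Using Cauchy–Schwarz in the last step,
$$Cz\ge ET\ge c\sum_j\frac{z_j^2}{1/t+z_j}\ge\frac{cz^2}{r/t+z}.$$

For the variance, let $X$ be Poisson with mean $v$. Then $E\prod_{l=1}^d(X+l)^{-1}\le v^{-d}$ for each integer $d\ge1$. Together with the bound on $L_i$, this gives $Ew_t(X)^2\le8e^{2t}v^{-2}$.

The Poisson Poincaré inequality, $\mathrm{Var}f(X)\le vE\{f(X+1)-f(X)\}^2$, gives $\mathrm{Var}\{1/(X+1)\}\le6v^{-3}$. Since $E4^{-X}=e^{-3v/4}$,
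$$\mathrm{Var}\,w_t(X)\le12v^{-3}+e^{2t}e^{-3v/4}\le Ce^{2t}v^{-3}.$$
By (C.6),
$$\mathrm{Var}\{w_t(N_j)S_{1j}S_{2j}\}=(v_j^2+2v_ja_j^2)\,Ew_t(N_j)^2+a_j^4\,\mathrm{Var}\,w_t(N_j)\le Ce^{2t}(1+z_j).$$
So $\mathrm{Var}\,T\le Ce^{2t}(r+z)$, and Chebyshev's inequality proves (C.4).

**Selection.** By Hoeffding's inequality, the median over the $b$ blocks violates (C.4) with probability at most $e^{-0.32b}\le\delta/M$. With probability at least $1-\delta$, all $M$ medians therefore satisfy (C.4).

Put $\check z=NK(\check\theta)$ and $z_*=NK_*\le\check z$. Comparing the selected median with that of the best candidate gives
$$\frac{\check z^2}{r/t+\check z}\le C\big(z_*+e^t\sqrt{r+\check z}\big).$$
Let $\Gamma=z_*+e^t\sqrt r$. If $\check z\le r$, the right side is at most $C\Gamma$. If $\check z>r$, the left side is at least $\check z/2$, so $\check z\le C(z_*+e^{2t})\le C\Gamma$. The last step uses $e^t\le C\sqrt r$, which holds for both $t=1$ and $t=t_k$. In either case,
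$$\check z\le C\big(\Gamma+\sqrt{r\Gamma/t}\big).$$

Since $N\asymp n/b$, taking $t=1$ proves (a). For (b), $t=t_k$ gives $\Gamma\le(1+e)\bar k$. Moreover, $\bar kt_k\le Cr$ implies $\bar k\le C\Phi(k)$. Thus $\check z\le C\Phi(k)$, which proves (b). ∎

## References

Ando, T., and N. Sueishi (2019): "Regularization Parameter Selection for Penalized Empirical Likelihood Estimator," *Economics Letters*, 178, 1–4.

Angrist, J. D., and A. B. Krueger (1995): "Split-Sample Instrumental Variables Estimates of the Return to Schooling," *Journal of Business & Economic Statistics*, 13, 225–235.

Canonne, C. L., A. Jain, G. Kamath, and J. Li (2022): "The Price of Tolerance in Distribution Testing," *Proceedings of COLT*. arXiv:2106.13414.

Chen, X., H. Hong, and M. Shum (2007): "Nonparametric Likelihood Ratio Model Selection Tests Between Parametric Likelihood and Moment Condition Models," *Journal of Econometrics*, 141, 109–140.

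Daskalakis, C., G. Kamath, and J. Wright (2018): "Which Distribution Distances are Sublinearly Testable?" *Proceedings of SODA*. arXiv:1708.00002.

Diakonikolas, I., and D. M. Kane (2016): "A New Approach for Testing Properties of Discrete Distributions," *Proceedings of FOCS*. arXiv:1601.05557.

Dovì, M.-S., A. B. Kock, and S. Mavroeidis (2024): "A Ridge-Regularized Jackknifed Anderson-Rubin Test," *Journal of Business & Economic Statistics*, 42, 1083–1094.

Han, Y., J. Jiao, and T. Weissman (2020): "Minimax Estimation of Divergences Between Discrete Distributions," *IEEE Journal on Selected Areas in Information Theory*, 1, 814–823.

Hong, H., B. Preston, and M. Shum (2003): "Generalized Empirical Likelihood-Based Model Selection Criteria for Moment Condition Models," *Econometric Theory*, 19, 923–943.

Hurvich, C. M., and C.-L. Tsai (1989): "Regression and Time Series Model Selection in Small Samples," *Biometrika*, 76, 297–307.

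Kania, L., T. Manole, L. Wasserman, and S. Balakrishnan (2025): "Testing Imprecise Hypotheses," arXiv:2510.20717.

Kiefer, J., and J. Wolfowitz (1960): "The Equivalence of Two Extremum Problems," *Canadian Journal of Mathematics*, 12, 363–366.

Leng, C., and C. Y. Tang (2012): "Penalized Empirical Likelihood and Growing Dimensional General Estimating Equations," *Biometrika*, 99, 703–716.

Mikusheva, A., and L. Sun (2022): "Inference with Many Weak Instruments," *Review of Economic Studies*, 89, 2663–2686.

Mourtada, J., and L. Rosasco (2022): "An Elementary Analysis of Ridge Regression with Random Design," *Comptes Rendus Mathématique*, 360, 1055–1063.

Orlitsky, A., A. T. Suresh, and Y. Wu (2016): "Optimal Prediction of the Number of Unseen Species," *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

Shi, Z. (2016): "Estimation of Sparse Structural Parameters with Many Endogenous Variables," *Econometric Reviews*, 35, 1582–1608.

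Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y., and P. Yang (2016): "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.
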